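# Occurrence of impulses in parabolic optimal control problems with measure-valued controls in time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking problems for the heat equation with controls in $\mathcal M(\bar I_c;L^2(\omega))$ have been proposed as a convex substitute for impulse control with free impulse times. We ask whether their solutions contain impulses at all, and find that the answer depends on the position of the observation domain $\Omega_o$. If $\omega\subset\Omega_o$ is Lipschitz and the target is $H^1$ in time, there is no impulse inside the control window. If $\varrho=\operatorname{dist}(\omega,\Omega_o)>0$ and the target and source are analytic in time, every optimal control either is a finite sum of impulses or contains infinitely many isolated impulses. In that setting a singular arc can be entered or left only by chattering; we do not decide whether this ever happens. Analyticity cannot be replaced by Gevrey regularity of any order $s>1$. The proof shows that the switching function is quasi-analytic at the ends of every interval on which the control rests.

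For $\varrho>0$ we also count impulses. An open dense set of targets gives finitely many. Without a source, a steady target above the activation threshold gives at least $cL\log L$ on a long window of length $L$. For arbitrary data, $N$ impulses reach the optimal cost up to $\exp(-(2\varrho-o(1))\sqrt{\pi N/L})$, and an example attains this constant.

**Keywords.** Parabolic optimal control, measure-valued control, impulse control, singular arc, chattering, quasi-analyticity

## 1. Introduction

Throughout the paper $\Omega\subset\mathbb R^d$ ($d=2,3$) is a bounded convex domain, $\omega$ and $\Omega_o$ are nonempty open subsets of it, $I=(0,T)$, and $I_c=(a,b)$ with $0<a<b<T$. We study the problem

$$
\min_{q\in\mathcal M(\bar I_c;L^2(\omega))} j(q)=\frac12\|u_q-u_d\|^2_{L^2(I;L^2(\Omega_o))}+\frac\beta2\|u_q(T)-u_T\|^2_{L^2(\Omega_o)}+\alpha\|q\|_{\mathcal M(\bar I_c;L^2(\omega))},\tag{1.1}
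$$

where $\alpha>0$, $\beta\ge0$, and $u_q$ solves

$$
\partial_tu-\Delta u=f+\chi_{\bar I_c\times\omega}\,q\ \text{ in }\Omega\times I,\qquad u=0\ \text{ on }\partial\Omega\times I,\qquad u(0)=u_0.\tag{1.2}
$$

The data $f,u_0,u_d,u_T$ are square integrable. We put $L=b-a$ and $\varrho=\operatorname{dist}(\omega,\Omega_o)$.

Measure-valued controls for parabolic equations were developed mainly to obtain sparsity in space [3, 11]. Gong and Liang [7] introduced (1.1)–(1.2), with $\Omega_o=\Omega$, to obtain sparsity in time. Their aim was to optimize the instants of the impulses, which are prescribed in works such as [5, 22]. They showed that the optimal control is supported in the zero set of the switching function
$$g(t)=\alpha^2-\|\varphi(t)\|^2_{L^2(\omega)},$$
where $\varphi$ is the adjoint state. Hence it is an impulse control if $g$ has finitely many zeros. They did not examine when this holds, and they set partial observation aside in [7, Remark 3.1].

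We ask whether the solutions of (1.1)–(1.2) really contain impulses when the data are regular, for example independent of time. Three groups of earlier results bear on this question.

First, regular data can exclude singular parts. This is known for sparse elliptic control [16], total variation denoising [6], and multipliers of state constraints [9, 13].

Second, if only the final state is observed, the adjoint state is analytic in time, which restricts the switching points; see, e.g., [23]. This argument is unavailable when the state is observed during the control window. For $\varrho>0$ the function $g$ is then in general only of Gevrey class 2, and this class is not quasi-analytic.

Third, junctions with singular arcs have a classical theory in finite dimensions [15, 20, 24]. It is organized by the number of differentiations after which the control appears in the switching function. For $\varrho>0$ the control never appears, since $g$ is smooth for every measure $q$. We know of no junction theorem that covers this case.

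Our results are the following.

1. *Observed impulses are excluded.* If $\omega$ is Lipschitz and $u_d$ is $H^1$ in time, the part of an optimal control acting in $\Omega_o$ is absolutely continuous on the open window $I_c$ (Theorem 3.2). For such data the problem of [7] can have impulses only at $a$ and $b$.

2. *Remote observation forces impulses.* This is the main result (Theorem 3.5). If $\varrho>0$ and $u_d$, $f$ are analytic in time, an optimal control either is a finite sum of impulses or has infinitely many isolated impulses. These accumulate at every junction with a singular arc. In particular, no nonzero optimal control is a function. The theorem fails for Gevrey targets of every order $s>1$ (Proposition 3.6).

3. *The number of impulses, for $\varrho>0$.* It is finite for an open dense set of targets (Proposition 3.7). For $f=0$ and a steady target above the activation threshold, it grows faster than the length of the window (Theorem 4.2). For arbitrary data, the cost of allowing only $N$ impulses decays root-exponentially, with a constant that cannot be improved in general (Theorem 4.4). For comparison, point insertion methods guarantee an excess cost $O(1/N)$ without structural assumptions [17], and general sparse approximation rates in terms of entropy numbers are given in [14].

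The main new step is Proposition 3.4. On an interval where the control rests, $g$ extends holomorphically with Gevrey bounds that remain uniform up to the vertical lines through the endpoints. This is exactly the situation of the Watson–Nevanlinna uniqueness theorem from Borel summation [21].

Section 2 collects the optimality system and two auxiliary results. Section 3 treats the structure of optimal controls, and Section 4 gives the quantitative estimates.

## 2. Preliminaries

### 2.1. Notations

Let $H=L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, complexified when necessary. Let $A=-\Delta$ with Dirichlet conditions. We write $B$ and $P$ for multiplication by $\chi_\omega$ and $\chi_{\Omega_o}$. Functions on $\omega$ or $\Omega_o$, and measures on $\bar I_c$, are extended by zero.

The variation of a control $q$ is $|q|$, its norm is $\|q\|_{\mathcal M}$, and $\langle q,z\rangle=\int(z,dq)$. The Fourier transform is $\hat h(\xi)=\int e^{-i\xi t}h(t)\,dt$. A function of time is of *Gevrey class $s$* if $\sup\|h^{(k)}\|\le C^{k+1}k!^s$ for all $k$.

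We have $u_q=u^0+w_q$, where $u^0$ is the uncontrolled state and
$$w_q(t)=\int_{s\le t}e^{-(t-s)A}\,dq(s),\qquad t\in\mathbb R.$$
Let $Y=L^2(I;L^2(\Omega_o))\times L^2(\Omega_o)$, with the second factor omitted if $\beta=0$. Put
$$Sq=\big(Pw_q,\sqrt\beta\,Pw_q(T)\big),\qquad y_d=\big(u_d-Pu^0,\sqrt\beta\,(u_T-Pu^0(T))\big).$$
Then $j(q)=\frac12\|Sq-y_d\|_Y^2+\alpha\|q\|_{\mathcal M}$, and every $y_d\in Y$ comes from some target. For $y=(y_1,y_2)\in Y$ define
$$\Phi y(t)=\int_t^Te^{-(\theta-t)A}y_1(\theta)\,d\theta+\sqrt\beta\,e^{-(T-t)A}y_2 .$$
By Fubini's theorem,
$$(Sq,y)_Y=\langle q,\Phi y\rangle.\tag{2.1}$$

### 2.2. First order optimality system

**Lemma 2.1.** *Optimal controls exist. A control $q$, with residual $r=Sq-y_d$ and adjoint state $\varphi=\Phi r$, is optimal if and only if*
$$\|B\varphi\|\le\alpha\ \text{ on }\bar I_c,\qquad \alpha\|q\|_{\mathcal M}+\langle q,\varphi\rangle=0.\tag{2.2}$$
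*In that case, with $\mu=|q|$, $\Sigma=\operatorname{supp}\mu$ and $n=-B\varphi/\alpha$,*
$$q=n\mu,\qquad g=\alpha^2-\|B\varphi\|^2=0\ \text{ on }\Sigma,\tag{2.3}$$
*and every control $p$ satisfies*
$$j(p)-j(q)=\tfrac12\|S(p-q)\|_Y^2+\alpha\|p\|_{\mathcal M}+\langle p,\varphi\rangle.\tag{2.4}$$
*If $\tilde q$ is optimal for the datum $\tilde y_d$ and has residual $\tilde r$, then*
$$\|S(q-\tilde q)\|_Y^2+\|r-\tilde r\|_Y^2\le\|y_d-\tilde y_d\|_Y^2.\tag{2.5}$$

*Proof.* The first assertions follow as in [7, Theorems 3.1–3.3]. By (2.1), $S$ is weak-* to weak continuous, so the direct method gives a minimizer. Condition (2.2) says that $-B\varphi$ is a subgradient of $\alpha\|\cdot\|_{\mathcal M}$ at $q$. The equality case of the Cauchy–Schwarz inequality then gives (2.3), and expanding the square gives (2.4).

By (2.1) and (2.2), $(S(q-\tilde q),r-\tilde r)_Y\le0$. Since $y_d-\tilde y_d=S(q-\tilde q)-(r-\tilde r)$, we obtain (2.5). ∎

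By (2.5), $\varphi$ and $g$ do not depend on the choice of the optimal control. We use the following terms.

- An *isolated impulse* is an isolated point of $\Sigma$. It carries a nonzero Dirac mass.
- A *resting interval* is an open interval $J\subset I$ with $\mu(J)=0$.
- A *singular arc* is an interval of positive length in $I$ on which $g=0$.

### 2.3. Smoothing estimates for remote observations

The next lemma is classical in substance. The use of the wave equation follows [4].

**Lemma 2.2.** *Let $\varrho>0$. Put $E(t)=Be^{-tA}P$ for $t>0$ and $E(t)=0$ for $t\le0$. Then $E\in C^\infty(\mathbb R;\mathcal L(H))$, and*
$$\|\hat E(\xi)\|\le Ce^{-\varrho\sqrt{|\xi|/2}},\qquad \|E^{(k)}(t)\|\le C^{k+1}k!^2.\tag{2.6}$$

*Proof.* The function $\hat E(\xi)=B(i\xi+A)^{-1}P$ is bounded. For $\xi\ne0$ let $\kappa^2=i\xi$ with $\operatorname{Re}\kappa=\sqrt{|\xi|/2}$. Then
$$(i\xi+A)^{-1}=\kappa^{-1}\int_0^\infty e^{-\kappa s}\cos(s\sqrt A)\,ds.$$
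By finite speed of propagation, $B\cos(s\sqrt A)P=0$ for $s<\varrho$. This proves the first bound. Smoothness and the second bound follow by Fourier inversion, because $\int_0^\infty\xi^ke^{-c\sqrt\xi}\,d\xi=2(2k+1)!\,c^{-2k-2}$ and $(2k+1)!\le6^kk!^2$. ∎

For $\varrho>0$ we have
$$Pw_q(t)=\int E(t-s)^*dq(s),\qquad B\Phi y(t)=\int_IE(\theta-t)y_1(\theta)\,d\theta+\sqrt\beta\,E(T-t)y_2.\tag{2.7}$$
Thus $B\Phi$ is bounded from $Y$ into $C^k(\bar I;H)$ for every $k$. The functions $Pw_q$, $n$ and $g$ are of Gevrey class 2, and
$$g(T)=\alpha^2.\tag{2.8}$$
We denote the set of flat zeros by
$$F=\{t\in I:\ g^{(k)}(t)=0\text{ for all }k\ge0\}.$$
It is closed in $I$. A zero of finite order is isolated, so every point of $\Sigma\setminus F$ is an isolated impulse. For $t_0\in F$, Taylor's formula gives
$$|g(t)|\le\inf_kC^{k+1}k!\,|t-t_0|^k\le C'e^{-\gamma/|t-t_0|}\tag{2.9}$$
with some $\gamma>0$. For the last step take $k=\lfloor(eC|t-t_0|)^{-1}\rfloor$.

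### 2.4. Stationary adjoint states

For each $\tau>0$ the observability inequality
$$\|e^{-\tau A}v\|^2\le C_\tau\int_0^\tau\|Pe^{-tA}v\|^2dt,\qquad v\in H,\tag{2.10}$$
holds. See [12] for smooth domains, and [1] for a class of Lipschitz domains containing the convex ones.

**Lemma 2.3.** *Let $s>1$, let $y_*\in L^2(\Omega_o)$ satisfy $\|BA^{-1}y_*\|=\alpha$, and put $n_*=-BA^{-1}y_*/\alpha$. There is a function $h:\mathbb R\to L^2(\Omega_o)$ of Gevrey class $s$, equal to $y_*$ on $(-\infty,0]$ and depending on $a,b,T$ only through $T-b$, such that $r_*=(h(\cdot-b),0)$ satisfies $\Phi r_*=A^{-1}y_*$ on $[0,b]$. For every finite measure $\mu\ge0$ on $\bar I_c$, the control $n_*\mu$ is optimal for the datum $S(n_*\mu)-r_*$.*

*Proof.* Let $\tau=(T-b)/3$. By duality, (2.10) gives $h_1\in L^2(0,\tau;L^2(\Omega_o))$ with
$$\int_0^\tau e^{-\theta A}h_1(\theta)\,d\theta=e^{-\tau A}A^{-1}y_*.$$
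Let $h_0$ equal $y_*$ on $(-\infty,\tau)$, equal $y_*+h_1(\cdot-\tau)$ on $(\tau,2\tau)$, and vanish afterwards. Then
$$\int_t^\infty e^{-(\theta-t)A}h_0(\theta)\,d\theta=A^{-1}y_*\qquad(t\le\tau).$$
Let $h$ be the convolution of $h_0$ with a probability density of Gevrey class $s$ supported in $(-\tau,\tau)$. It satisfies the same identity for $t\le0$ and vanishes on $[3\tau,\infty)$. This gives the formula for $\Phi r_*$, and (2.2) follows. ∎

## 3. Structure of optimal controls

### 3.1. A representation of the adjoint state

We introduce the observability Gramian and an associated kernel:
$$W=\int_0^\infty e^{-\theta A}Pe^{-\theta A}\,d\theta,\qquad K(t)=We^{-tA},\quad K(-t)=K(t)^*=e^{-tA}W\quad(t\ge0).$$

**Lemma 3.1.** *The adjoint state of a control $q$ is*
$$\varphi(t)=\int K(t-s)\,dq(s)+\varphi_1(t),\qquad \varphi_1(t)=e^{-(T-t)A}(\beta P-W)w_q(T)-\Phi y_d(t).\tag{3.1}$$

*(i) If $u_d\in H^1(I;L^2(\Omega_o))$, then $\varphi_1\in H^2(I_c;H)$.*

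*(ii) If $y\in Y$ and $y_1$ is analytic on $I$, then so is $\Phi y$. If $u_d$ and $f$ are analytic on $I$, then so is $\varphi_1$.*

*Proof.* Fubini's theorem gives
$$\int_t^\infty e^{-(\theta-t)A}Pw_q(\theta)\,d\theta=\int K(t-s)\,dq(s).$$
The part of the left-hand side with $\theta>T$ equals $e^{-(T-t)A}Ww_q(T)$. This proves (3.1). Terms of the form $e^{-(T-t)A}v$ are analytic for $t<T$, so it remains to examine $z(t)=\int_t^Te^{-(\theta-t)A}y_1(\theta)\,d\theta$.

(i) By maximal regularity $u^0\in H^1((a,T);H)$, so $y_1=u_d-Pu^0$ lies in the same space. Then
$$z'(t)=-e^{-(T-t)A}y_1(T)+\int_t^Te^{-(\theta-t)A}y_1'(\theta)\,d\theta,$$
which belongs to $H^1(I_c;H)$, again by maximal regularity.

(ii) Given $t_0\in I$, choose $t_1\in(t_0,T)$ in a small disc around $t_0$ to which $y_1$ extends holomorphically. Then
$$z(t)=e^{-(t_1-t)A}z(t_1)+(t_1-t)\int_0^1e^{-\theta(t_1-t)A}y_1\big(t+\theta(t_1-t)\big)\,d\theta,$$
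and the right-hand side is holomorphic near $t_0$. With time reversed, the same argument shows that $u^0$ is analytic on $I$ when $f$ is. ∎

### 3.2. Absence of impulses in the observation domain

An observed impulse would give $g$ a concave corner at a minimum. The next theorem adapts this familiar mechanism (cf. [6, 9]). It makes no assumption on $\varrho$.

**Theorem 3.2.** *Let $\omega$ be a Lipschitz domain and $u_d\in H^1(I;L^2(\Omega_o))$. For every optimal control $q$, the restriction of $Pq$ to the open interval $I_c$ has a density in $L^1(I_c;H)$. In particular, if $\omega\subset\Omega_o$, then $q$ is an integrable function plus at most two impulses, located at $a$ and $b$.*

*Proof.* Parabolic regularity away from $T$ gives $\varphi\in H^1(I_c;H)\cap C(\bar I_c;H_0^1(\Omega))$. Extension by zero from a Lipschitz domain preserves $H^s$ for $0\le s<1/2$ [8, Section 1.4.4]. Hence $B$ maps $H_0^1(\Omega)$ boundedly into $X:=D(A^{1/5})=H^{2/5}(\Omega)$, and
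$$n\in H^1(I_c;H)\cap C(\bar I_c;X).$$

Since $\|A^{9/10}e^{-\theta A}\|\le C\theta^{-9/10}$, the operator $WA^{9/10}$ has a bounded extension $V$. Integration by parts gives $AWv=Pv-WAv$ for $v\in D(A)$. By closedness of $A$, we get $AWv=Pv-VA^{1/10}v$ for $v\in X$. For such $v$,
$$K'(t)v=-VA^{1/10}e^{-tA}v\quad(t>0),\qquad K'(t)v=e^{tA}\big(Pv-VA^{1/10}v\big)\quad(t<0).$$
So $K'(\cdot)v$ is bounded by $C\|v\|_X$ and jumps by $-Pv$ at $0$. Differentiating the first formula and using $K(-t)=K(t)^*$ gives
$$|(w,K''(t)v)|\le C|t|^{-9/10}\|v\|_X\|w\|_X\qquad(t\ne0).$$

By (3.1), for almost every $t\in I_c$,
$$g'(t)=2\alpha\,(n(t),\varphi_1'(t))+2\alpha\int m(t,s)\,d\mu(s),\qquad m(t,s)=\big(n(t),K'(t-s)n(s)\big).$$
The first term is absolutely continuous by Lemma 3.1(i). The function $m(\cdot,s)$ jumps by $-\|Pn(s)\|^2$ at $s$. On either side of $s$ it is absolutely continuous, with
$$|\partial_tm(t,s)|\le C\big(\|n'(t)\|+|t-s|^{-9/10}\big).$$
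By Fubini's theorem there is $\psi\in L^1(I_c)$ such that
$$g''=\psi\,dt-2\alpha\|Pn\|^2\mu\qquad\text{in }\mathcal D'(I_c).$$

Let $s\le t$ be points of $\Sigma\cap I_c$. Both minimize $g$ on $I_c$, so $g''([s,t])=g'(t+)-g'(s-)\ge0$. Therefore
$$2\alpha\int_{[s,t]}\|Pn\|^2d\mu\le\int_s^t|\psi|.$$
This extends to every compact interval in $I_c$, by shrinking the interval until its endpoints lie in $\Sigma$. Thus $\|Pn\|^2\mu$ is absolutely continuous on $I_c$, and so is $Pq=(Pn)\mu$. ∎

### 3.3. Impulses for remote observations

**Assumption 3.1.** We have $\varrho>0$, and the functions $u_d:I\to L^2(\Omega_o)$ and $f:I\to H$ are real analytic on the open interval $I$.

No spatial regularity is required of the data, of $\omega$, or of $\Omega_o$.

**Lemma 3.3.** *Let $\varrho>0$. For all $k\ge0$ and $\operatorname{Re}z>0$,*
$$\|A^ke^{-zA}WB\|+\|BWA^ke^{-zA}\|\le C^{k+1}k!^2 .$$

*Proof.* We have $WB=\int_0^\infty e^{-\theta A}E(\theta)^*d\theta$. All derivatives of $E$ are bounded and vanish at $0$. Hence $k$ integrations by parts produce no boundary terms, and
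$$WB=A^{-k}\int_0^\infty e^{-\theta A}E^{(k)}(\theta)^*\,d\theta .$$
By (2.6), $\|A^kWB\|\le C^{k+1}k!^2$. Since $\|e^{-zA}\|\le1$, the first term is bounded as claimed. The second follows by taking adjoints. ∎

The essential point is uniformity in the whole half-plane. The kernel $E$ has no such bound, since it is flat at $0$ without vanishing identically. The improvement comes from composing the forward and backward equations.

**Proposition 3.4.** *Let Assumption 3.1 hold, and let $J$ be a resting interval of an optimal control. If $\bar J\cap F\ne\emptyset$, then $g=0$ on $J$.*

*Proof.* Write $J=(t_1,t_2)$. By (3.1), for $t\in J$,
$$B\varphi(t)=B\varphi_1(t)+\int_{s\le t_1}BWe^{-(t-s)A}\,dq(s)+\int_{s\ge t_2}Be^{-(s-t)A}WB\,dq(s).$$
Both integrals extend holomorphically to the strip $t_1<\operatorname{Re}t<t_2$. By Lemma 3.3, their $k$-th derivatives are bounded there by $C^{k+1}k!^2\|q\|_{\mathcal M}$. By Lemma 3.1(ii), $\varphi_1$ extends holomorphically to a neighbourhood of $I$. In particular $g$ is analytic on $J$, which settles the case $J\cap F\ne\emptyset$.

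Now suppose $t_1\in F$; the case $t_2\in F$ is symmetric. For small $\varepsilon>0$, consider the half-disc
$$Q=\{z:\ |z-t_1|<\varepsilon,\ \operatorname{Re}z>t_1\}.$$
Let $\phi$ be the extension of $B\varphi$ to $Q$. Then
$$G(z)=\alpha^2-\int_\omega\phi(z)^2\,dx$$
is holomorphic on $Q$ and equals $g$ on $Q\cap\mathbb R$. By Leibniz' rule, $|G^{(k)}|\le C^{k+1}k!^2$ on $Q$.

Since $Q$ is convex, each $G^{(k)}$ is Lipschitz and extends continuously to $t_1$, with value $g^{(k)}(t_1)=0$. Taylor's formula along segments gives, as in (2.9),
$$|G(z)|\le Ce^{-c/|z-t_1|}\qquad(z\in Q).$$
Thus $\Gamma(\zeta)=G(t_1+1/\zeta)$ is holomorphic for $\operatorname{Re}\zeta>1/\varepsilon$ and satisfies $|\Gamma(\zeta)|\le Ce^{-c|\zeta|}$. Consequently
$$\int_{\mathbb R}\frac{\log|\Gamma(2/\varepsilon+i\eta)|}{1+\eta^2}\,d\eta=-\infty .$$
For a bounded holomorphic function on a half-plane, this forces $\Gamma\equiv0$ [10, Chapter III]. Hence $g$ vanishes on $(t_1,t_1+\varepsilon)$, and by analyticity on $J$. ∎

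**Theorem 3.5.** *Let Assumption 3.1 hold and let $q$ be an optimal control. Then either $q$ is a finite, possibly empty, sum of impulses, or $q$ has infinitely many isolated impulses. More precisely:*

*(i) If $F=\emptyset$, then $g$ has finitely many zeros in $\bar I_c$, the control $q$ is a finite sum of impulses, and it is the only optimal control.*

*(ii) If $F\ne\emptyset$, then $F$ has a boundary point in $I$, and isolated impulses accumulate at every such point. This includes every endpoint in $I$ of a maximal singular arc.*

*(iii) If a component of $I\setminus\Sigma$ is not a singular arc, then its endpoints in $I$ are isolated impulses. If $q\ne0$, then $\max\Sigma$ is an isolated impulse, so $q\notin L^1(I_c;L^2(\omega))$.*

*Proof.* (i) All zeros of $g$ in the compact set $\bar I_c$ are isolated, so there are finitely many. By (2.3), they contain the support of every optimal control.

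Suppose $\tilde q\ne q$ is also optimal, and let $v\ne0$ be the strength of the first impulse of $q-\tilde q$. By (2.5), $S(q-\tilde q)=0$, so $Pe^{-tA}v=0$ for small $t>0$. The function $e^{-tA}v$ is real analytic in $\Omega$ and $e^{-tA}$ is injective. Hence $v=0$, a contradiction.

(ii) By (2.8), $F\ne I$. Since $I$ is connected, $F$ has a boundary point in $I$. Let $t_0$ be any such point, and take $t_1\in I\setminus F$ arbitrarily close to it. Among the points of $F$ in the closed interval between $t_0$ and $t_1$, let $t_2$ be the one nearest to $t_1$.

The open interval $J$ between $t_1$ and $t_2$ is disjoint from $F$ and has an endpoint in $F$. If it were a resting interval, Proposition 3.4 would give $J\subset F$. So $J$ contains a point of $\Sigma\setminus F$, which is an isolated impulse.

(iii) The endpoints in $I$ of such a component belong to $\Sigma$. By Proposition 3.4 they do not belong to $F$, so they are isolated impulses. By (2.8), this applies to the component $(\max\Sigma,T)$. ∎

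**Remark 3.1.** Under Assumption 3.1, an optimal control with finitely many atoms has no absolutely continuous part and no Cantor part. Moreover, the sufficient condition of [7] for a finite impulse control, that $g$ have finitely many zeros in $\bar I_c$, is also necessary. We do not know whether case (ii) occurs for any analytic data. Disjoint domains with $\varrho=0$ are not covered by the theorem.

### 3.4. Dependence on the target

We first show that analyticity cannot be relaxed within the Gevrey scale.

**Proposition 3.6.** *Let $\varrho>0$, $f=0$ and $u_0=0$. For every $s>1$ there is a target of Gevrey class $s$ in time with a nonzero optimal control in $C_c^\infty(I_c;L^2(\omega))$. Every finite measure $\mu\ge0$ on $\bar I_c$ is the variation of an optimal control for some target of Gevrey class 2.*

*Proof.* Since $A^{-1}\chi_{\Omega_o}>0$ in $\Omega$, Lemma 2.3 applies to a multiple $y_*$ of $\chi_{\Omega_o}$. Thus $q=n_*\mu$ is optimal for
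$$u_d=Pw_q-h(\cdot-b),\qquad u_T=Pw_q(T).$$
By (2.7), $Pw_q$ is always of Gevrey class 2. If $\mu$ has a density of Gevrey class $s$ with compact support in $I_c$, then $w_q$ is of class $s$, being a convolution of that density with an integrable function. ∎

Such targets are exceptional.

**Proposition 3.7.** *Let $\varrho>0$. The set $\mathcal O$ of data $y_d\in Y$ for which $F\cap\bar I_c=\emptyset$ is open and dense in $Y$. For $y_d\in\mathcal O$, the optimal control is unique and is a finite sum of impulses.*

*Proof.* The last assertion follows from the proof of Theorem 3.5(i), which does not use analyticity of the data.

If $y_d\in\mathcal O$, compactness gives $k_0$ such that $\max_{k\le k_0}|g^{(k)}|$ has a positive lower bound on $\bar I_c$. By (2.5) and (2.7), $g\in C^{k_0}(\bar I)$ depends continuously on $y_d$. Hence $\mathcal O$ is open.

For density, let $\Pi_m$ be the orthogonal projection of $Y$ onto the pairs whose first component is a polynomial in $t$ of degree at most $m$. Let $q_m$ minimize
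$$\tfrac12\|\Pi_m(Sq-y_d)\|_Y^2+\alpha\|q\|_{\mathcal M},$$
and put $r_m=\Pi_m(Sq_m-y_d)$. Then $q_m$ and $\Phi r_m$ satisfy (2.2). So $q_m$ solves the original problem with datum
$$y_m=Sq_m-r_m=\Pi_my_d+(1-\Pi_m)Sq_m.$$
Its switching function is analytic on $I$ by Lemma 3.1(ii), and is not identically zero by (2.8). Thus $y_m\in\mathcal O$.

Comparison with $q=0$ shows that $\|q_m\|_{\mathcal M}$ is bounded. By (2.7), $Pw_{q_m}$ is therefore bounded in $C^1(\bar I;H)$. Hence $(1-\Pi_m)Sq_m\to0$, and $y_m\to y_d$. ∎

## 4. Estimates for the number of impulses

In this section $\varrho>0$.

### 4.1. Steady targets on long windows

On a long window the observed state stays near a steady state, as in turnpike theory [18]. A freely decaying solution cannot do so for long, and the next lemma quantifies this.

**Lemma 4.1.** *Let $M>0$ and $u_*\in H$ with $Pu_*\ne0$. There is $C_1>0$ such that, for $\|v\|\le M$ and $0<\delta\le1$,*
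$$\int_0^\delta\|P(e^{-tA}v-u_*)\|^2dt\ge e^{-C_1/\delta}.$$

*Proof.* The function $h(z)=(e^{-zA}v-u_*,Pu_*)$ is holomorphic for $\operatorname{Re}z>0$ and bounded by $M'=(M+\|u_*\|)\|Pu_*\|$. There is $R\ge2$, independent of $v$, such that $|h(R)|\ge\|Pu_*\|^2/2$.

Let $\varpi$ be the harmonic measure of the slit $[1/2,1]$ in the right half-plane, extended by $1$ on the slit. It is positive, continuous and superharmonic. Comparison with $c\log|(z+1)/(z-1)|$ outside the disc $|z-1|\le1/4$ shows that $\varpi(x)\ge c/x$ for $x\ge2$.

Put $\eta=\max_{[\delta/2,\delta]}|h|$. The two-constants theorem [19, Section 4.3], applied to $h(\delta z)$, gives
$$|h(R)|/M'\le(\eta/M')^{\varpi(R/\delta)}.$$
Hence $\eta\ge e^{-C/\delta}$. By Cauchy's estimate, $|h'|\le2M'/\delta$ on $[\delta/2,\delta]$. So $|h|\ge\eta/2$ on a subinterval of length $\eta\delta/(4M')$. Integration and the Cauchy–Schwarz inequality give the claim. ∎

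**Theorem 4.2.** *Let $\varrho>0$ and $f=0$, and let $u_d$ be independent of time with $\|BA^{-1}u_d\|>\alpha$. Keep $a$, $T-b$ and all other data fixed. There are $c,L_0>0$ such that, for $L\ge L_0$, every optimal control has at least $cL\log L$ isolated impulses in $I_c$.*

*Proof.* All constants below are independent of $L\ge1$. Let $v_*$ minimize
$$\tfrac12\|PA^{-1}v-u_d\|^2+\alpha\|v\|\qquad\text{over }v\in L^2(\omega).$$
Put $u_*=A^{-1}v_*$ and $y_*=Pu_*-u_d$. By hypothesis $v=0$ is not a minimizer, so $Pu_*\ne0$. The first order condition is $BA^{-1}y_*=-\alpha v_*/\|v_*\|$.

By Lemma 2.3, the control $q_*=v_*\,dt$ on $I_c$ is optimal for the datum $Sq_*-r_*$. On $I_c$ we have $w_{q_*}(t)=(1-e^{-(t-a)A})u_*$. It follows that
$$\|u_{q_*}-u_*\|_{L^2(I;H)}\le C,\qquad \|Sq_*-r_*-y_d\|_Y\le C.$$
For an optimal control $q$, estimate (2.5) now gives
$$\int_I\|P(u_q-u_*)\|^2dt\le C.\tag{4.1}$$
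Also $\alpha\|q\|_{\mathcal M}\le j(0)\le CL$. By exponential decay of the semigroup, $\int_I\|u_q\|\,dt\le ML/8$ for some constant $M$.

Take $C_1$ from Lemma 4.1. For large $L$, divide $I_c$ into $N=\lfloor L\log L/(2C_1)\rfloor$ open cells of length $2\delta=L/N$. Then $\delta\le1$ and $e^{-C_1/\delta}\ge1/L$.

At most $N/4$ cells have $\|u_q\|>M$ throughout their first half. By Lemma 4.1, every other cell that is a resting interval contributes at least $1/L$ to (4.1). There are at most $CL$ such cells, and $CL\le N/4$ for large $L$. Thus at least $N/2$ cells meet $\Sigma$.

If $\Sigma$ is finite, each of these cells contains an isolated impulse. Otherwise Theorem 3.5 provides infinitely many. ∎

For the same steady target, Theorem 3.2 gives no impulse in $I_c$ once $\omega$ is Lipschitz and the observation domain is enlarged to contain it. We do not claim that the order $L\log L$ is sharp.

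### 4.2. Approximation by finitely many impulses

Let $\bar j=\min j$, and let $j_N$ be the infimum of $j$ over controls supported on at most $N$ points. We write $|\Sigma|$ for Lebesgue measure.

We need a Gaussian quadrature for band-limited functions (cf. [2]) whose nodes also stay where $g$ is negligible.

**Lemma 4.3.** *Let $q$ be optimal, $0<\varepsilon<1$ and $\Lambda\ge1$. For all large $\Xi$ there is a measure $\nu\ge0$ on $\bar I_c$, with the same mass as $\mu=|q|$, such that:*

*(i) $\nu$ is supported on at most $((1+\varepsilon)^2|\Sigma|+\varepsilon)\,\Xi/(2\pi)$ points;*

*(ii) each of these points lies in $\Sigma$ or within distance $1/(\Lambda\sqrt\Xi)$ of $F$;*

*(iii) $|\hat\nu(\xi)-\hat\mu(\xi)|\le2\mu(\bar I_c)\,e^{-\Lambda\sqrt\Xi}$ for $|\xi|\le\Xi$.*

*Proof.* Let $R=12\Lambda/\varepsilon^2$. Divide $\bar I_c$ into disjoint blocks of equal length $\tau\in[R/\sqrt\Xi,\,2R/\sqrt\Xi]$, and keep those that meet $\Sigma$. Put
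$$\tau'=(1+\varepsilon)\tau,\qquad m=\Big\lceil\frac{(1+\varepsilon)\Xi\tau'}{2\pi}\Big\rceil,\qquad k=\Big\lfloor\frac{\varepsilon^2\Xi\tau}{4e}\Big\rfloor.$$
Let $\mathcal T$ be the space of trigonometric polynomials of period $\tau'$ and degree at most $m$.

We first approximate exponentials on a block $J$. Convolve the indicator of the concentric interval of length $(1+\varepsilon/2)\tau$ with $k$ centred uniform densities of width $\varepsilon\tau/(2k)$. The result $\chi$ equals $1$ on $J$, is supported in an interval of length $\tau'$, and satisfies
$$|\hat\chi(\eta)|\le\tau'\big(4k/(\varepsilon\tau|\eta|)\big)^k.$$
For $|\xi|\le\Xi$ and $|l|>m$ we have $|2\pi l/\tau'+\xi|\ge\varepsilon\Xi|l|/m$. So the $l$-th Fourier coefficient of $\chi(t)e^{-i\xi t}$ has modulus at most $e^{-k}(m/|l|)^k$. For large $\Xi$, the function $e^{-i\xi t}$ therefore differs on $\bar J$ from an element of $\mathcal T$ by at most
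$$2me^{-k}\le e^{-\Lambda\sqrt\Xi}.$$
To preserve mass and obtain (iii), it suffices to replace each $\mu|_J$ by a nonnegative measure on $\bar J$ with the same integrals on $\mathcal T$.

There are two ways to do this. Carathéodory's theorem gives such a measure on at most $2m+1$ points of $\bar J\cap\Sigma$. Alternatively, substitute $x=\tan(\pi(t-t_J)/\tau')$, where $t_J$ is the midpoint of $J$. This turns $\mathcal T$ into the polynomials of degree at most $2m$, divided by $(1+x^2)^m$. Gaussian quadrature then gives such a measure on at most $m+1$ points of $\bar J$.

Call $J$ good if all of $\bar J$ lies within distance $1/(\Lambda\sqrt\Xi)$ of $F$. We use the second construction on good blocks and the first on the others. This ensures (ii).

It remains to count the points. All retained blocks lie in the closed $\tau$-neighbourhood $\Sigma_\tau$ of $\Sigma$, and $|\Sigma_\tau\setminus\Sigma|\to0$ as $\Xi\to\infty$. A block that is not good contains an interval of length $\tau/(2\Lambda R)$ disjoint from $F$. Since $\Sigma\setminus F$ is countable, these blocks have total length at most $2\Lambda R\,|\Sigma_\tau\setminus\Sigma|=o(1)$. The number of points is therefore at most $((1+\varepsilon)^2|\Sigma|+o(1))\,\Xi/(2\pi)$, which proves (i). ∎

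**Theorem 4.4.** *(i) Let $\varrho>0$. For arbitrary square integrable data and every optimal control with support $\Sigma$,*
$$\limsup_{N\to\infty}\frac{\log(j_N-\bar j)}{\sqrt N}\le-2\varrho\sqrt{\frac{\pi}{|\Sigma|}}\le-2\varrho\sqrt{\frac\pi L}.$$
*Here $\log0=-\infty$, and the middle term is $-\infty$ if $|\Sigma|=0$.*

*(ii) Let $\Omega=(0,1)\times\Omega'$, $\omega=(0,s_1)\times\Omega'$ and $\Omega_o=(s_2,1)\times\Omega'$ with $0<s_1<s_2<1$. Let $f=0$ and $u_0=0$. There is a target of Gevrey class 2 in time for which*
$$\lim_{N\to\infty}\frac{\log(j_N-\bar j)}{\sqrt N}=-2\varrho\sqrt{\frac\pi L}.$$

*Proof.* (i) Fix $0<\varepsilon<\min(1,\varrho)$. Choose $\Lambda\ge1$ with $\min(1,\gamma)\Lambda\ge2\varrho$, where $\gamma$ is from (2.9). Apply Lemma 4.3 with
$$\Xi=\frac{2\pi N}{(1+\varepsilon)^2|\Sigma|+\varepsilon},$$
and put $p=n\nu$ and $\sigma=\nu-\mu$. The control $p$ has at most $N$ impulses. By (2.3) and (2.9),
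$$\alpha\|p\|_{\mathcal M}+\langle p,\varphi\rangle=\alpha\int\|n\|(1-\|n\|)\,d\nu\le\frac1\alpha\int g\,d\nu\le Ce^{-2\varrho\sqrt\Xi}.$$

Extend $n$ to $\mathbb R$ by (2.7). Then $\|\hat n(\eta)\|\le Ce^{-\varrho\sqrt{|\eta|/2}}$. Since $p-q=n\sigma$, Fourier inversion gives
$$\sup_t\|Pw_{p-q}(t)\|\le C\iint e^{-\varrho(\sqrt{|\xi|}+\sqrt{|\eta|})/\sqrt2}\,|\hat\sigma(\xi-\eta)|\,d\xi\,d\eta\le C_\varepsilon e^{-(\varrho-\varepsilon)\sqrt{\Xi/2}}.$$
For $|\xi-\eta|\le\Xi$ we used Lemma 4.3(iii). Elsewhere we used that $\hat\sigma$ is bounded and $\sqrt{|\xi|}+\sqrt{|\eta|}\ge\sqrt\Xi$.

By (2.4), $j_N-\bar j\le C_\varepsilon e^{-(\varrho-\varepsilon)\sqrt{2\Xi}}$. Let $N\to\infty$ and then $\varepsilon\to0$.

(ii) Let $e'$ be the first Dirichlet eigenfunction of $\Omega'$, with eigenvalue $\lambda'$. Apply Lemma 2.3 with $s=2$, with $y_*$ a multiple of $\chi_{\Omega_o}e'(x')$, and with $\mu$ equal to Lebesgue measure on $I_c$. As in Proposition 3.6, the resulting target is of Gevrey class 2.

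On $\omega$ we have $n_*=\psi(x_1)e'(x')$, where $\psi$ is a nonzero multiple of $\sinh(\sqrt{\lambda'}x_1)$. With $\kappa=\sqrt{\lambda'+i\xi}$, the one-dimensional Green function gives, on $\Omega_o$,
$$(i\xi+A)^{-1}n_*=\frac{\sinh(\kappa(1-x_1))}{\kappa\sinh\kappa}\,e'(x')\int_0^{s_1}\psi(s)\sinh(\kappa s)\,ds.$$
As $|\xi|\to\infty$, the integral is asymptotic to $\psi(s_1)e^{\kappa s_1}/(2\kappa)$, and $\operatorname{Re}\kappa=\sqrt{|\xi|/2}+o(1)$. Hence
$$\Theta(\xi):=\|P(i\xi+A)^{-1}n_*\|^2\ge c\,|\xi|^{-5/2}e^{-\varrho\sqrt{2|\xi|}}\qquad\text{for large }|\xi|.\tag{4.2}$$
Being real analytic, $\Theta$ has only finitely many real zeros, each of finite order.

Let $p$ be supported on points $t_1,\dots,t_N$, and put $\mathcal E=j(p)-\bar j$. We may assume $\mathcal E\le1$. Write $p=p'\nu$ with $\nu=|p|$, so that $\nu(\bar I_c)\le C$. By (2.4),
$$\mathcal E=\frac12\|S(p-n_*\mu)\|_Y^2+\frac\alpha2\int\|p'-n_*\|^2d\nu.$$
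Thus $\|p-n_*\nu\|_{\mathcal M}^2\le C\mathcal E$. With $\sigma=\nu-\mu$, it follows that $\|Pw_{n_*\sigma}\|^2_{L^2(I;H)}\le C\mathcal E$. By (2.10) on $(b,T)$ and exponential decay, the same bound holds on $\mathbb R$. Plancherel's theorem gives
$$\int_{\mathbb R}\Theta\,|\hat\sigma|^2\,d\xi\le C\mathcal E.\tag{4.3}$$

Let $\zeta(t)$ be the multiple of $\prod_{k=1}^N|e^{2\pi it/L}-e^{2\pi it_k/L}|^2$ with mean $1$ on $I_c$. It is a nonnegative trigonometric polynomial of degree $N$, so its coefficients have modulus at most $1$. Since $\int\zeta\,d\sigma=-L$, there is $|l|\le N$ with
$$|\hat\sigma(2\pi l/L)|\ge L/(2N+1).$$
The Lipschitz constant of $\hat\sigma$ is bounded independently of $p$. Hence $|\hat\sigma|\ge c/N$ on an interval of length $c/N$ around $2\pi l/L$.

By (4.2), (4.3) and the finite order of the zeros of $\Theta$, we obtain
$$\mathcal E\ge N^{-C}e^{-2\varrho\sqrt{\pi N/L}}$$
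for large $N$, uniformly in $p$. Together with (i), this proves the limit. ∎
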